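# Generic Identifiability of Well-Connected Asymmetric Neural Networks with Gaussian Noise from the Equal-Time Correlations of Logarithmically Many Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary correlations of an asymmetric network of binary neurons can be calculated exactly from its synaptic weights. In this article we study the inverse problem when temporal information is discarded and almost all the neurons are hidden. The network is synchronously updated and driven by independent Gaussian noise. Let $d$ be the number of its neurons plus the number of its synapses. We prove that, for almost every choice of weights and stimuli, the exact values of any $d+1$ equal-time correlation functions single out the network among all networks with at most $d$ parameters. They determine the number of neurons, the directed wiring diagram and the weights in units of the noise, up to relabeling neurons and exchanging their active and silent states. This holds for fully-connected networks with self-connections, and for networks whose unrecorded part contains logarithmically many disjoint "backbones". The second class includes, with high probability, random diagrams on $N$ neurons with mean degree at least $C\log^2N$, recorded within a fixed half. Fewer than $d$ correlations never suffice. Therefore, in these networks, the joint firing distribution of $\lceil\log_2(d+2)\rceil$ neurons determines the whole circuit. In the fully-connected case ($N\ge5$) and in the random case, so does the distribution of the membrane potential of a single neuron. The results hold at every coupling strength. They establish uniqueness, but do not provide an efficient algorithm.

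## 1 Introduction

A recording samples a small fraction of a neural circuit, and every correlation in it may be caused by cells that were not recorded. Moreover, equal-time correlations are symmetric in the neurons, while synapses are directed. For these reasons, functional connectivity is commonly regarded as an incomplete description of anatomical connectivity.

In [1], Fasoli, Cattani and Panzeri solved the forward problem for a binary network of arbitrary size and asymmetry (see also [2]). They expressed the stationary distributions, and the correlations of every order, through the error functions of the $2^N$ possible inputs to each neuron. Their formulas raise the question of how much of the network can be recovered from these quantities.

Most work on the inverse problem uses temporal information. In [3, 4], asymmetric couplings are inferred from time-delayed correlations. In [5], hidden units are included through an approximate likelihood of the trajectories, and in [6] connectivity is extracted from high-frequency correlations. The closest work on equal-time data is that of Dettmer, Nguyen and Berg [7]. For a fully observed kinetic Ising model, they compared the number of observables with the number of parameters, and argued by weak-coupling expansions and simulations that three-point correlations suffice. In [8], Dettmer and Berg introduced a likelihood for such data and assumed that its maximizer is unique. For linear dynamics, identifiability has been proved from higher-order cumulants [9, 10], and studied from covariances in the presence of latent variables [11]. To our knowledge, no uniqueness theorem was available for the equal-time statistics of a recurrent binary network with hidden neurons.

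In this work we prove that, for the Gaussian model of [1], counting parameters gives the right answer to within one observable. This holds for almost all parameters on well-connected wiring diagrams, even if most neurons are hidden. Uniqueness is global: the competing network may have any size, wiring and weights, provided it has no more parameters than the true one.

We define the problem in Sec. (2). In SubSec. (3.1) we give a rank criterion for identifiability. We apply it to fully-connected networks in SubSec. (3.2) and to sparse networks in SubSec. (3.3). In SubSec. (3.4) we consider the membrane potential of one neuron, and in SubSec. (3.5) finite samples. In Sec. (4) we discuss the scope of the results. The proofs are in the Supplementary Materials.

## 2 Materials and Methods

A *wiring diagram* $G$ is a directed graph on the neurons $0,\dots,N-1$, possibly with self-connections. We call $\mathrm{pa}(i)$ the set of presynaptic partners of neuron $i$, and $k_i$ its size. The model of [1], with constant stimuli and with the normalization factors absorbed into $J$, is:

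$$V_i(t+1)=\sum_{j\in \mathrm{pa}(i)}J_{ij}\nu_j(t)+I_i+\sigma_i\mathcal B_i(t),\qquad \nu_i(t)=\mathscr H\left(V_i(t)-\theta_i\right).\tag{1}$$

Here $\mathscr H$ is the Heaviside function, $\sigma_i>0$, and the $\mathcal B_i(t)$ are independent standard Gaussian variables. We set $s_i=2\nu_i-1$. Given $s(t)=x$, the variables $s_i(t+1)$ are independent, with means:

$$\operatorname{erf}\left(u_i(x)\right),\qquad u_i(x)=b_i+\sum_{j\in\mathrm{pa}(i)}w_{ij}x_j,\tag{2}$$

where:

$$w_{ij}=\frac{J_{ij}}{2\sqrt2\sigma_i},\qquad b_i=\frac{I_i-\theta_i+\frac12\sum_jJ_{ij}}{\sqrt2\sigma_i}.$$

The firing statistics depend only on $\xi=(b,w)\in\mathbb R^d$, where $d=\sum_id_i$ and $d_i=k_i+1$. We call $d$ the number of *parameters*. "Almost every" refers to Lebesgue measure on $\mathbb R^d$, so our results remain valid under sign constraints such as Dale's law.

The process $s(t)$ has a unique stationary distribution. For a nonempty set $S$ of neurons, we define the equal-time *correlation function*:

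$$m_S=\langle s_S\rangle,\qquad s_S=\prod_{i\in S}s_i.$$

The data are the values $m_S$ for $S$ in a family $\mathcal S$. The neurons in $R=\bigcup_{S\in\mathcal S}S$ are *recorded*, and the others are *hidden*. The joint distribution of $n$ neurons is equivalent to their $2^n-1$ correlation functions.

Two networks are *equivalent* if, after a relabeling of the neurons, there are signs $\epsilon_i$ such that $b_i'=\epsilon_ib_i$ and $w'_{ij}=\epsilon_i\epsilon_jw_{ij}$. The sign $\epsilon_i=-1$ *flips* neuron $i$, that is, it exchanges its active and silent states. An equivalence *respects* $\mathcal S$ if it carries $s_S$ to $s_S$ for every $S\in\mathcal S$. No measurement of the data can remove this ambiguity. If $\mathcal S$ contains the singletons of $R$, the ambiguity concerns only the hidden neurons.

A *competitor* is any network of the form (1) that contains neurons labeled by $R$ and has at most $d$ parameters. Its size and wiring diagram are arbitrary, and its parameters need not be generic. Some bound on its complexity is necessary, since one can always add neurons with no outputs.

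**Definition.** The family $\mathcal S$ *identifies* $G$ if the following holds for almost every $\xi$: every competitor with the same values $m_S$, $S\in\mathcal S$, is equivalent to $(G,\xi)$ through an equivalence that respects $\mathcal S$.

## 3 Results

### 3.1 A Rank Criterion

If $|\mathcal S|<d$, then $\mathcal S$ does not identify $G$. Indeed, the analytic map $\xi\mapsto(m_S)_{S\in\mathcal S}$ has locally constant rank almost everywhere. Thus almost every $\xi$ lies on a fiber of positive dimension, while only finitely many networks are equivalent to it.

To state a sufficient condition, we replace $\operatorname{erf}(u_i(x))$ in Eq. (2) by an arbitrary number $a_i(x)\in[-1,1]$ that depends only on $x|_{\mathrm{pa}(i)}$. We call $a_i$ the *table* of neuron $i$. Its entries are indexed by $E_i=\{i\}\times\{\pm1\}^{\mathrm{pa}(i)}$, and we set $E=\bigcup_iE_i$.

By Cramer's rule, each $m_S$ is a rational function of $a$. It is regular, and equal to the stationary mean of $s_S$, whenever the stationary distribution is unique. For $B\subseteq E$, we call $\rho(B)$ the generic rank of the matrix $(\partial m_S/\partial a_e)_{S\in\mathcal S,\,e\in B}$.

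**Theorem 1.** *Let $G$ be strongly connected. Suppose that, for every nonempty set $A$ of neurons:*

$$\rho\Big(\bigcup_{i\in A}E_i\Big)>\sum_{i\in A}d_i.\tag{3}$$

*Then $\mathcal S$ identifies $G$.*

Condition (3) concerns only ranks of explicit rational matrices, while the conclusion is global and ranges over all wiring diagrams. The condition is almost necessary, because the weak inequality is required even for local identifiability. The theorem is proved in Secs. (S1)–(S3).

### 3.2 Fully-Connected Networks

First we consider an arbitrary $N\times N$ synaptic matrix, so that $d=N(N+1)$.

**Theorem 2.** *Let $G$ be fully-connected with self-connections. Then every family of more than $N(N+1)$ correlation functions identifies $G$.*

The proof is in SubSec. (S4.1). Such families exist exactly when $N\ge5$. Together with the lower bound of SubSec. (3.1), the theorem gives two exact thresholds for these networks.

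- **Number of recorded neurons.** The joint distribution of $n$ neurons identifies $G$ if and only if $2^n-1>N(N+1)$. Equality is excluded by parity. For example, $20$ neurons are necessary and sufficient when $N=1000$.
- **Order of the correlations.** The correlations of order at most three among all the neurons identify $G$ if and only if $N\ge7$. Those of order at most two never do.

The second statement applies equally to the mean rates together with the firing-rate coefficients $\mathrm{Corr}_2$ and $\mathrm{Corr}_3$ of [1], since these carry the same information.

### 3.3 Sparse Networks and Networks without Self-Connections

We call a set $U$ of neurons a *backbone* if:

- it induces a strongly connected and aperiodic subgraph;
- every neuron of $G$ has both a presynaptic and a postsynaptic partner in $U$.

**Theorem 3.** *Let $q=\lceil\log_2(d+1)\rceil$. Suppose that $G$ has $q+1$ disjoint backbones consisting of hidden neurons. If $|\mathcal S|>d$, then $\mathcal S$ identifies $G$.*

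The proof is in SubSec. (S4.2). In a fully-connected network without self-connections, any three neurons form a backbone. Therefore, for $N\ge51$, any $\lceil\log_2(N^2+2)\rceil$ neurons identify such a network. The hypothesis also holds for much sparser diagrams (see SubSec. (S4.3)).

**Corollary 4.** *There is an absolute constant $C$ with the following property. Let each synapse between distinct neurons be present independently with probability $p\ge C(\log N)^2/N$. Then, with probability tending to one as $N\to\infty$, every family of more than $d$ correlation functions among the first $\lfloor N/2\rfloor$ neurons identifies $G$.*

For polylogarithmic mean degree, $(1+o(1))\log_2N$ recorded neurons are therefore necessary and sufficient.

### 3.4 The Membrane Potential of a Single Neuron

According to Eq. (5) of [1], the stationary density of $V_i$ is a Gaussian mixture whose weights are the probabilities of the presynaptic firing patterns. One intracellular histogram therefore contains the joint distribution of many neurons (see SubSec. (S5.1)).

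**Theorem 5.** *Suppose that some family of subsets of $\mathrm{pa}(i)$ identifies $G$. Then, for almost every $\xi$, the following holds. If a network with at most $d$ parameters has a neuron whose membrane potential has the same stationary density as $V_i$, then it is equivalent to $(G,\xi)$.*

*The hypothesis holds for every $i$ in Theorem 2 when $N\ge5$. With probability tending to one, it holds for every $i$ in Corollary 4.*

### 3.5 Finite Samples

Uniqueness also gives consistent estimation (see SubSec. (S5.2)).

**Proposition 6.** *Suppose that $\mathcal S$ identifies $G$ and that $d$ is known. There is an estimator, based on $T$ independent stationary snapshots of the recorded neurons, with the following property for almost every $\xi$. Up to equivalence, it returns the correct diagram with probability tending to one as $T\to\infty$, and its parameter error is $O(T^{-1/2})$ in probability.*

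The implied constant depends on the network, and we give no bound on it.

## 4 Discussion

We proved that, in generic well-connected networks with Gaussian noise, functional connectivity of sufficiently high order determines anatomical connectivity. Neither the absence of temporal information nor common input from hidden neurons is an obstruction in principle. The true network is the unique most parsimonious explanation of the data. In particular, two inequivalent networks that both satisfy our conclusion cannot produce the same data, even if their sizes differ, because one is a competitor of the other.

The proof uses a special feature of the solution in [1]. The table of a neuron has $2^{k_i}$ entries but only $k_i+1$ parameters, and yet its entries are algebraically independent functions of these parameters. A competitor can satisfy more relations than it has free parameters only by reusing the same entries. We make this precise by adapting the method of Ax [12] to the error function; a general framework for such statements is developed in [13].

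Related ideas appear in Sontag's theorem that $2d+1$ generic experiments suffice for analytic models [14], and in Fefferman's reconstruction of a feedforward network from its input–output function [15]. In contrast, our observables are prescribed, and no input is varied.

The results have several limitations. They exclude a null set of parameters, which may contain the homogeneous populations used as examples in [1]. They do not cover bounded-degree sparse networks, asynchronous updating, or the logistic noise of [7], for which the algebraic independence fails. We also do not decide the borderline case $|\mathcal S|=d$. Finally, we expect reconstruction from a minimal number of neurons to be severely ill-conditioned. The trade-off between the number of recorded neurons and the length of the recording remains open.

# Supplementary Materials

## Structure of the Supplementary Materials

In Sec. (S1) we prove an independence theorem for error functions, and in Sec. (S2) we bound the rank of arbitrary sets of table entries. In Sec. (S3) we combine these results to prove Theorem 1. In Sec. (S4) we verify its hypothesis for the networks of the main text. In Sec. (S5) we prove Theorem 5 and Proposition 6.

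## S1 Algebraic Independence of Error Functions

Let $\mathbb F$ be the field of meromorphic germs at a point of $\mathbb C^d$, with coordinates $\xi$. We work in the $\mathbb F$-vector space of Kähler differentials of $\mathbb F$ over $\mathbb C$. In this space, the differentials $\mathrm df_1,\dots,\mathrm df_n$ span a subspace of dimension $\operatorname{trdeg}\mathbb C(f_1,\dots,f_n)$. Transcendence degrees are taken over $\mathbb C$.

Each derivation $D=\partial/\partial\xi_l$ defines a contraction $\iota_D$ and a Lie derivative $\mathcal L_D=\iota_D\mathrm d+\mathrm d\iota_D$. An element of $\mathbb F$ annihilated by all these derivations is constant. We use the following result, which is the core of the proof of Theorem 3 in [12].

**Ax's lemma.** *Let $f_1,\dots,f_n$ be holomorphic germs that are $\mathbb Q$-linearly independent modulo constants, and let $g_k=\exp f_k$. Then the forms $\mathrm dg_k/g_k-\mathrm df_k$ are $\mathbb F$-linearly independent.*

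**Lemma S1.** *Let $v_1,\dots,v_M$ be nonconstant holomorphic germs with $v_j\ne\pm v_k$ for $j\neq k$. Suppose that they lie in a field $L$ with $\mathbb C(\xi)\subseteq L\subseteq\mathbb F$ and $\operatorname{trdeg}L=d+r$. Then:*

$$\operatorname{trdeg}\mathbb C(\operatorname{erf}v_1,\dots,\operatorname{erf}v_M)\ge M-r.$$

*Proof.* We set $y_j=\operatorname{erf}v_j$, $e_j=\exp(-v_j^2)$, $c=2/\sqrt\pi$, and:

$$\eta_j=\frac{\mathrm de_j}{e_j}+2v_j\,\mathrm dv_j,\qquad \omega_j=\mathrm dy_j-ce_j\,\mathrm dv_j.$$

All these forms are annihilated by every $\iota_D$. Moreover:

$$\mathrm d\eta_j=0,\qquad \mathrm d\omega_j=ce_j\,\mathrm dv_j\wedge\eta_j,\qquad \mathcal L_D\eta_j=0,\qquad\mathcal L_D\omega_j=(Dy_j)\,\eta_j.\tag{S1}$$

We choose a maximal set $\mathcal K$ of indices for which the $v_k^2$ are $\mathbb Q$-linearly independent modulo constants. By Ax's lemma, $(\eta_k)_{k\in\mathcal K}$ is a basis of the span $H$ of all the $\eta_j$. We have $\eta_j=\sum_{k\in\mathcal K}n_{jk}\eta_k\neq0$, where the $n_{jk}$ are the rational coefficients of $v_j^2$ modulo constants. Also, $\operatorname{trdeg}\mathbb C(e)\le|\mathcal K|$.

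We claim that the $\omega_j$ are linearly independent modulo $H$. Given the claim, the forms $\omega_j$, $\eta_k$ ($k\in\mathcal K$) and $\mathrm d\xi_l$ are independent, as one sees by applying the contractions. Hence $\operatorname{trdeg}L(e,y)\ge M+|\mathcal K|+d$, which implies the lemma.

*Reduction to one exponential.* Suppose that the claim fails. We take a relation of minimal support, with one coefficient equal to $1$:

$$\Omega=\sum_j\alpha_j\omega_j=\sum_{k\in\mathcal K}\beta_k\eta_k.\tag{S2}$$

Applying $\mathcal L_D$ gives $\sum_j(D\alpha_j)\omega_j\in H$. By minimality, all the $\alpha_j$ are constant. The same computation then gives $D\beta_k=\sum_j\alpha_jn_{jk}Dy_j$, so that $\beta_k-\sum_j\alpha_jn_{jk}y_j$ is constant. Applying $\mathrm d$ to Eq. (S2) and using Eq. (S1), we obtain:

$$0=\sum_j\alpha_j\,\omega_j\wedge\eta_j=\sum_{k\in\mathcal K}\Big(\sum_j\alpha_jn_{jk}\omega_j\Big)\wedge\eta_k.\tag{S3}$$

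Taking the wedge product with all but one of the $\eta_k$ shows that $\sum_j\alpha_jn_{jk}\omega_j\in H$ for each $k$. By minimality, $n_{jk}$ does not depend on $j$ in the support.

From now on $j$ runs over the support, which we may assume contains $1$. We set $z=v_1^2$. Then $\eta_j=\eta_1$ and $v_j^2=z+c_j$, where the constants $c_j$ are distinct. Each $e_j$ is a nonzero constant multiple of $e_1$.

*Reduction to a differential equation.* Eq. (S3) now reads $\Omega\wedge\eta_1=0$, so $\Omega=\beta\eta_1$ for some $\beta\in\mathbb F$. Applying $\mathcal L_D$ shows that $\beta-\sum_j\alpha_jy_j$ is constant. For $h=\beta/e_1$, the identity $\Omega=\beta\eta_1$ becomes:

$$\mathrm dh=\Big(h+\sum_j\frac{\gamma_j}{v_j}\Big)\mathrm dz,$$

with nonzero constants $\gamma_j$. Thus $h$ is algebraic over $\mathbb C(z)$, and it solves $h'=h+\sum_j\gamma_j/v_j$, where the prime denotes $\mathrm d/\mathrm dz$.

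After taking a normalized trace, we may assume that $h$ lies in the field generated by the $v_j$ over $\mathbb C(z)$. The square-free products of the $v_j$ form a basis of this field, and differentiation preserves the $\mathbb C(z)$-line spanned by each of them. The component $v_1f(z)$ of $h$ therefore satisfies:

$$2zf'+f-2zf=2\gamma_1,\qquad f\in\mathbb C(z).$$

A pole of $f$ at a point $z\ne0$ cannot cancel. Neither can a pole of order $n$ at $0$, because $1-2n\neq0$. So $f$ is a polynomial, and comparing degrees gives $f=0$. This contradicts $\gamma_1\ne0$. ∎

## S2 Ranks of Partial Tables

On any wiring diagram, a sign vector $\epsilon$ acts on the tables by $(\epsilon\cdot a)_i(x)=\epsilon_ia_i(\epsilon x)$. This action flips the corresponding neurons, so that:

$$m_S(\epsilon\cdot a)=\epsilon_S\,m_S(a).\tag{S4}$$

It permutes the entries up to sign, it is transitive on each $E_i$, and it preserves $\rho$. For $B\subseteq E$ we define:

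$$\mu(B)=\sum_id_i\frac{|B\cap E_i|}{|E_i|}.$$

**Lemma S2.** *Under condition (3), there is $\kappa>1$ such that $\rho(B)\ge\kappa\mu(B)$ for every $B\subseteq E$.*

*Proof.* By condition (3), we can choose $\kappa>1$ such that the inequality holds for unions of whole tables. The function $\rho-\kappa\mu$ is submodular, so its minimizers are closed under unions [16]. Its largest minimizer is therefore invariant under flips, and hence is a union of whole tables. Thus the minimum is nonnegative. ∎

We regard each $u_e$, $e\in E$, as a linear form in $\xi$. These forms are nonzero and distinct up to sign. Those in $E_i$ span the $d_i$ coordinates of neuron $i$.

**Lemma S3.** *For every $B\subseteq E$, the forms $u_e$ with $e\notin B$ span a space of dimension at least $d-\mu(B)$.*

*Proof.* Suppose that the forms in $E_i\setminus B$ span a space of dimension $d_i-\delta$. It suffices to show that $|B\cap E_i|/|E_i|\ge\delta/d_i$. This is clear for $\delta=d_i$.

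Otherwise, the coefficient vectors of these forms are sign vectors with first entry $1$. A subspace of dimension $n\ge1$ contains at most $2^n$ sign vectors, since $n$ coordinates determine its elements [17]. Only half of them have first entry $1$. Therefore:

$$\frac{|B\cap E_i|}{|E_i|}\ge1-2^{-\delta}\ge\frac{\delta}{\delta+1}\ge\frac{\delta}{d_i}.\qquad∎$$

## S3 Proof of Theorem 1

### S3.1 An Analytic Family of Competitors

Up to relabeling hidden neurons, there are finitely many competing diagrams. We fix one, $G'$, with $d'\le d$ parameters, and use primes for all its quantities.

Consider the pairs $(\xi,\xi')$ that have the same data but are not related by an equivalence respecting $\mathcal S$. They form a real-analytic set with finitely many linear subspaces removed. Such a set is a countable union of analytic manifolds [18].

Suppose that its projection to $\xi$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. Hence there is an analytic map $\xi\mapsto\xi'(\xi)$, on an open set, whose values are all inequivalent competitors with the same data. We regard its coordinates as elements of $\mathbb F$. We will show that $\xi'(\xi)$ is in fact related to $\xi$ by an equivalence respecting $\mathcal S$, which is a contradiction.

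### S3.2 Counting the Algebraic Relations

Let $B\subseteq E$ be the set of entries that the competitor does not reuse. In other words, $e\in B$ if $u_e$ differs, as a function of $\xi$, from every $\pm u'_{e'}$. Let $L=\mathbb C(\xi,\xi')$, and write $\operatorname{trdeg}L=d+r$.

The linear span of the $d'$ functions $\xi'$ contains all the $u_e$ with $e\notin B$. By Lemma S3, this span therefore has a subspace of dimension at least $d-\mu(B)$ that consists of linear forms in $\xi$. It follows that:

$$r\le d'-d+\mu(B).\tag{S5}$$

Let $v_1,\dots,v_M$ be representatives, up to sign, of the nonconstant functions among the $u_e$ and the $u'_{e'}$. We include every $u_e$ among them, and we set $y_j=\operatorname{erf}v_j$. Since the error function is odd, each entry of the competitor's tables is a constant or one of the $\pm y_j$. The equations:

$$m_S(a)-m_S'(a')=0,\qquad S\in\mathcal S,\tag{S6}$$

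are therefore rational relations among the $y_j$. Their denominators do not vanish, because for real parameters both chains have positive transition probabilities.

The variables indexed by $B$ occur only in $m_S(a)$. By Lemma S1, applied to the $u_e$ with the field $\mathbb C(\xi)$, the entries $a_e=\operatorname{erf}u_e$ are algebraically independent. Hence the columns indexed by $B$ in the Jacobian of Eq. (S6) have exactly the generic rank $\rho(B)$.

Differentiating Eq. (S6) thus gives at least $\rho(B)$ independent linear relations among the $\mathrm dy_j$. Consequently $\operatorname{trdeg}\mathbb C(y)\le M-\rho(B)$, and Lemma S1 gives $\rho(B)\le r$. Together with Lemma S2 and Eq. (S5), we get:

$$\kappa\mu(B)\le\rho(B)\le r\le d'-d+\mu(B).$$

Since $\kappa>1$ and $d'\le d$, we conclude that:

$$B=\emptyset,\qquad r=0,\qquad d'=d.\tag{S7}$$

This has two consequences.

- The $d$ functions $\xi'$ span all the linear forms in $\xi$. Thus $\xi'$ is an invertible linear function of $\xi$, and the $u'_{e'}$ are nonzero linear forms, distinct up to sign.
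- The $y_j$ are algebraically independent. Thus Eq. (S6) is an identity of rational functions, in which the $y_j$ may be treated as free variables.

### S3.3 Matching the Neurons

Every neuron of $G'$ has a directed path, possibly of length zero, to $R$. Otherwise we could delete the neurons with no such path without changing the data. SubSec. (S3.2) did not use inequivalence, so it would apply to the smaller competitor and contradict $d'=d$.

Next we show that every entry of the competitor occurs in some $m'_S$. Given a neuron $i$, we take a shortest path from $i$ to some $S\in\mathcal S$. We give $i$ the constant table $t$, we let the later neurons on the path copy their predecessors, and we give all the other neurons the constant table $1$. Then $m_S'=t$, so $m'_S$ depends on the table of $i$. By Eq. (S4), it depends on every entry of that table.

Since Eq. (S6) is an identity, every entry of the competitor must occur, up to sign, in $a$. Combined with $B=\emptyset$, this shows that the forms $u_e$ and $u'_{e'}$ are in bijection up to sign.

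Condition (3) for $A=\{i\}$ implies $2^{k_i}>k_i+1$, so $k_i\ge2$. In either network, different tables span independent subspaces, so a minimal linear dependency among the forms lies within one table. A table with at most one input has no dependency. In a table with at least two inputs, the four forms on each square face of the cube form a minimal dependency, and these faces connect the whole table.

The bijection therefore maps tables onto tables. We relabel the competitor accordingly, so that both networks have the same neurons and the same in-degrees. We call $S'$ the competitor's set corresponding to $S\in\mathcal S$.

For each neuron $i$ we now have:

$$u_i'(\zeta)=\epsilon_i\,u_i(x).\tag{S8}$$

Here $\zeta\in\{\pm1\}^{\mathrm{pa}'(i)}$ and $x\in\{\pm1\}^{\mathrm{pa}(i)}$ correspond bijectively, and the sign $\epsilon_i$ may depend on $x$.

The coefficient vector $\epsilon_i(1,x)$ of the right-hand side is an affine function of $\zeta$. An affine function on a cube with values $\pm1$ is a constant or a signed coordinate. Moreover, the $k_i+1$ components are linearly independent functions. Hence $\epsilon_i(1,x)$ is a fixed signed permutation of $(1,\zeta)$, and one of two cases occurs:

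- **Straight:** $\epsilon_i$ is constant, and the coordinates of $\zeta$ are $\pm x_j$ for $j\in\mathrm{pa}(i)$.
- **Twisted:** $\epsilon_i=\pm x_l$ for some $l\in\mathrm{pa}(i)$, and the coordinates of $\zeta$ are $\pm x_l$ and $\pm x_lx_j$ for $j\in\mathrm{pa}(i)\setminus\{l\}$.

### S3.4 Matching the Synapses through Absorbing States

We fix a pattern $x\in\{\pm1\}^N$ and evaluate the identity (S6) at special tables. For each $i$ we set $a_i(x)=x_i$, and we set all the other entries to $0$. Then $x$ is absorbing, and it can be reached in one step from every pattern. Hence $m_S=x_S$.

By Eq. (S8), each table of the competitor also has exactly one nonzero entry. It is located at an input pattern $\zeta^i$, and its value is $x'_i=\epsilon_i(x)x_i$. The pattern $x'$ can be reached in one step from every pattern. Thus the competitor has a unique closed class $\mathcal C$, which contains $x'$ and is the support of its stationary distribution.

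Both sides of Eq. (S6) are regular at these tables, so $m'_{S'}=x_S\in\{\pm1\}$. It follows that:

$$s_{S'}=x_S\quad\text{throughout }\mathcal C,\text{ for every }S\in\mathcal S.\tag{S9}$$

We say that neuron $j$ is *free* at a pattern if its input there differs from $\zeta^j$. If $j$ is free at a pattern of $\mathcal C$, then $\mathcal C$ contains two successors that differ only at $j$. Any given postsynaptic partner of $j$ is free at one of these two patterns.

Suppose that some neuron is free at $x'$. Following a path from it to some $S'$, we obtain two patterns of $\mathcal C$ that differ at exactly one neuron, which belongs to $S'$. This contradicts Eq. (S9). Therefore:

$$\zeta^i=x'|_{\mathrm{pa}'(i)}\quad\text{for every }i\text{ and every }x.\tag{S10}$$

Now we regard both sides as functions of $x$. The function $x'_j=\epsilon_j(x)x_j$ equals $\pm x_j$ if $j$ is straight. If $j$ is twisted, it is a monomial of even degree.

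If $i$ is twisted, one coordinate of $\zeta^i$ has degree one, so by Eq. (S10) some neuron is straight. If $i$ is straight, all the coordinates of $\zeta^i$ have degree one. Then Eq. (S10) shows that all the neurons of $\mathrm{pa}'(i)$ are straight, and that $\mathrm{pa}'(i)=\mathrm{pa}(i)$.

The set of straight neurons is thus nonempty and closed under taking presynaptic partners in $G$. Since $G$ is strongly connected, every neuron is straight and $G'=G$.

The signs $\epsilon_i$ are therefore constant, and Eqs. (S8) and (S10) give $u_i'(\epsilon x)=\epsilon_iu_i(x)$. This is an equivalence. By Eq. (S9) it respects $\mathcal S$, which is the required contradiction. ∎

## S4 Verification of the Rank Criterion

### S4.1 Fully-Connected Networks

Let $K=|\mathcal S|$, and let $\mathcal F$ be the span of the functions $x_S$, $S\in\mathcal S$. We prove that, for nonempty $A$:

$$\rho\Big(\bigcup_{i\in A}E_i\Big)=\min\left(K,\;2^N-2^{N-|A|}\right).\tag{S11}$$

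We take generic tables with entries in $(-1,1)$, with transition matrix $P$ and stationary distribution $\pi$. The matrix $P$ is invertible, because it is the identity when $a_i(x)=x_i$.

For $\varphi\in\mathcal F$, let $g$ solve $(\mathrm{Id}-P)g=\varphi-\langle\varphi\rangle$. We identify $g$ with its multilinear extension, so that $(Pg)(x)=g(a(x))$. Differentiating $\pi P=\pi$ gives $\delta\langle\varphi\rangle=\pi(\delta P)g$, that is:

$$\frac{\partial\langle\varphi\rangle}{\partial a_i(x)}=\pi(x)\,(P\partial_ig)(x).$$

These derivatives vanish for all $i\in A$ and all $x$ exactly when $g$ does not depend on the neurons in $A$. Such functions $g$, modulo constants, are spanned by the $x_Q$ with $\emptyset\ne Q\subseteq A^c$. The left kernel of the Jacobian is therefore isomorphic to the kernel of the matrix whose row $x$ is:

$$\Big[\ \big(x_Q-\textstyle\prod_{i\in Q}a_i(x)\big)_{\emptyset\ne Q\subseteq A^c}\ \Big|\ 1\ \Big|\ (x_S)_{S\in\mathcal S}\ \Big].$$

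Since $G$ is fully-connected with self-connections, the vectors $a(x)$ for different $x$ are independent variables. As $a(x)$ varies, the first block of row $x$ affinely spans its whole coordinate space. Every minor is affine in each row. Hence a minor that vanishes for all tables also vanishes when the first block is an arbitrary matrix.

The last $K+1$ columns are linearly independent, so the generic rank is $\min(2^N,2^{N-|A|}+K)$. The kernel has dimension $\max(0,2^{N-|A|}+K-2^N)$, which proves Eq. (S11).

By concavity in $|A|$, and since $K\le2^N-1$:

$$2^N-2^{N-|A|}\ge\frac{|A|}N(2^N-1)\ge\frac{|A|}NK.$$

If $K>N(N+1)$, the rank in Eq. (S11) thus exceeds $|A|(N+1)$. This is condition (3), and Theorem 2 follows. ∎

### S4.2 Networks with Backbones

The existence of a backbone makes $G$ strongly connected. Adding observables cannot decrease $\rho$, so in checking condition (3) we may assume $K=|\mathcal S|=d+1\le2^q$. We prove that $\rho(E_i)=K$ for every neuron $i$, which implies condition (3). It suffices to exhibit tables with a unique stationary distribution at which this rank is attained.

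We number the backbones $U_0,\dots,U_q$ so that $i\notin U_1\cup\dots\cup U_q$. The last $q$ backbones will hold a slowly varying *context*, while $U_0$ will relay the state of $i$.

*The context.* For $b\ge1$, the table of each neuron of $U_b$ is $1-\varepsilon$ times the average state of its presynaptic partners in $U_b$. For $\varepsilon>0$, these $q$ subnetworks are independent chains with positive transition probabilities.

For $\varepsilon=0$, each neuron copies a random partner. By strong connectivity and aperiodicity, there is a length $\ell$ such that a fixed neuron of $U_b$ reaches every neuron of $U_b$ by a walk of exactly $\ell$ steps. Thus consensus can be reached from every pattern, and it is absorbing.

The stationary distribution is invariant under flipping all of $U_b$. Hence, as $\varepsilon\to0$ and over any fixed time window, the backbones take constant consensus values $c=(c_1,\dots,c_q)$, uniformly distributed on $\{\pm1\}^q$. Each neuron of $R\cup\{i\}$ reads $c$ from one fixed partner in each $U_b$, $b\geq1$.

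*The relay.* Each neuron of $U_0\setminus\{i\}$ copies its parent in a directed tree that is rooted at $i$ and spans $U_0\cup\{i\}$. Each neuron of $R\setminus\{i\}$ has a fixed presynaptic partner in $U_0$, and so receives a delayed copy of $s_i$.

*The recorded neurons.* To each context $c$ we assign a pattern $z\in\{\pm1\}^{R\cup\{i\}}$ and, optionally, one *listener* $l\in R\setminus\{i\}$. When they read context $c$:

- neuron $i$ outputs $z_i$ with probability $1-p_c$, and $-z_i$ otherwise;
- the listener outputs $z_lz_i$ times the state of its partner in $U_0$;
- every other neuron $j\in R$ outputs $z_j$.

All the remaining neurons have constant tables. The variables $p_c$ enter only the table of $i$.

Outside the context backbones, the dependencies are acyclic. For $\varepsilon>0$ the stationary distribution is therefore unique. Moreover, the data are polynomials in the $p_c$, whose coefficients depend linearly on the law of the context over a fixed window. We may thus pass to the limit $\varepsilon\to0$ in their Jacobian.

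Let $\psi(z)=(z_S)_{S\in\mathcal S}$. Let $\Delta_j(z)$ be the change of $\psi(z)$ when $z_j$ is reversed, so that $\Delta_i=0$ if $i\notin R$. A deviation of neuron $i$ reverses $i$ at once, and reverses the listener at a later time. In the limit, the derivative of the data with respect to $p_c$ at $p=0$ is therefore:

$$2^{-q}\Delta_i(z)\quad\text{without a listener},\qquad 2^{-q}\big(\Delta_i(z)+\Delta_l(z)\big)\quad\text{with listener }l.$$

As $z$ and $l$ vary, the span of these vectors contains every $\Delta_j(z)$ with $j\in R$, and hence every difference $\psi(z)-\psi(z')$. These differences span $\mathbb R^K$, because $1$ and the monomials $z_S$ are linearly independent.

We choose $K$ independent vectors of this form and assign them to $K\le2^q$ different contexts. The limiting Jacobian then has rank $K$, and so does the Jacobian for small $\varepsilon>0$. This proves Theorem 3. ∎

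### S4.3 Random Wiring Diagrams

Since $d\le N^2$, it suffices to find $\lceil\log_2(N^2+1)\rceil+1$ backbones among the last $\lceil N/2\rceil$ neurons. We split these neurons into that many sets of nearly equal size. Each set $U$ has size $n=\Theta(N/\log N)$, and for $C$ large enough $pn\ge10\ln N$. There are three ways in which $U$ can fail to be a backbone.

- Some neuron lacks a presynaptic or a postsynaptic partner in $U$. This has probability at most $2N(1-p)^{n-1}$.
- The set $U$ is not strongly connected. This has probability at most $2\sum_{1\le j\le n/2}\binom nj(1-p)^{j(n-j)}$.
- The set $U$ is strongly connected but periodic. It then maps homomorphically onto a directed cycle of length at least two, so it contains at least $n/3$ neurons with no synapses among them. This has probability at most $2^n(1-p)^{(n/3)(n/3-1)}$.

Each bound is $O(N^{-2})$. A union bound over the $O(\log N)$ sets, followed by Theorem 3, proves Corollary 4. ∎

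## S5 Membrane Potentials and Finite Samples

### S5.1 Proof of Theorem 5

The stationary density of $V_i$ is a mixture of Gaussians of variance $\sigma_i^2$, with centers $I_i+\sum_jJ_{ij}\nu_j$. Every presynaptic pattern has positive probability. For almost every $\xi$, the $k=k_i$ numbers $J_{ij}$ are $\mathbb Q$-linearly independent. The centers are then distinct, and the mixture weights form the joint distribution of $\mathrm{pa}(i)$.

Suppose that a neuron of another network has the same density, and let $\alpha_1,\dots,\alpha_{k'}$ be its nonzero incoming weights. A finite Gaussian mixture determines its distinct components and their weights [19]. The two sets of centers therefore agree.

Each $\alpha_l$ is a difference of two centers, so $\alpha_l=\sum_jn_{lj}J_{ij}$ for a nonzero integer vector $n_l$. By rational independence, the subset sums of the $n_l$ form a translate of $\{0,1\}^k$. The range of the $j$th coordinate of these sums has length $\sum_l|n_{lj}|$, which must equal $1$.

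Hence the $n_l$ have disjoint supports that cover all the coordinates, and they have $2^{k'}$ distinct subset sums. This forces $k'=k$, so each $n_l$ is a signed coordinate vector.

After relabeling and flipping its presynaptic neurons, the other network thus has the same joint distribution on $\mathrm{pa}(i)$ as the true one. It is a competitor with the same data, so it is equivalent to $(G,\xi)$.

In Theorem 2, $\mathrm{pa}(i)$ contains all the neurons, and $2^N-1>d$ for $N\ge5$. In Corollary 4, a Chernoff bound shows that, with probability tending to one, every neuron has at least $pN/4\ge\log_2(N^2+2)$ presynaptic partners in the first half. In both cases the hypothesis of the theorem holds. ∎

### S5.2 Proof of Proposition 6

Let $\widehat m$ be the vector of empirical correlations, so that $\widehat m-m=O(T^{-1/2})$ in probability. For each positive integer $j$, the competitors whose parameters are bounded in absolute value by $j$ form a finite union of compact sets. We take the least $j$ for which one of them fits $\widehat m$ within $T^{-1/3}$, and we return a best fit in that set. If there is no such $j$, the output is arbitrary.

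Equivalences preserve $\|\xi\|_\infty$. For $j<\|\xi\|_\infty$, identifiability and compactness therefore keep the competitors' data at a positive distance from $m$. With probability tending to one, the estimator selects $j=\lceil\|\xi\|_\infty\rceil$, and the fitted correlations are within $2\|\widehat m-m\|$ of $m$. By compactness again, the estimate approaches the finite set of copies of $(G,\xi)$, and its diagram is correct with probability tending to one.

Finally, the Jacobian of $\xi\mapsto m$ has rank $d$ almost everywhere. Otherwise its generic fibers would have positive dimension, contrary to identifiability. The map thus has a locally Lipschitz inverse on its image near each copy, which gives the rate $T^{-1/2}$. ∎
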